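\documentclass[12pt]{article}
\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A sharp threshold for weak convergence of Ishikawa-type algorithms for a symmetric generalized hybrid mapping and a monotone equilibrium problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinh, Hai and Kim combined Ishikawa's process with proximal and extragradient steps. They proved weak convergence when the weights $\alpha_k$ tend to $1$ and the weights $\beta_k$ stay in a compact subset of $(0,1)$. We study how far these conditions can be relaxed for monotone bifunctions, assuming that the step sizes $\rho_k$ stay in a compact subset of $(0,\infty)$ and that $\sup_k\alpha_k\beta_k<1$. Let $1-\beta_k$ be proportional to $(k+1)^{-p}$ and let $\rho_{k+1}-\rho_k=O(k^{-r})$, where $p,r\ge0$ and $p+2r<1$. Then the critical size of $\alpha_k$ is $k^{-p-2r}$. Weak convergence holds if $\liminf k^{p+2r}\alpha_k>0$. Whenever $k^{p+2r}\alpha_k\to0$, it fails for a nonexpansive mapping, a bilinear bifunction and suitable steps $\rho_k=1+O(k^{-r})$. If $p>0$, the mapping can even be a linear isometry. The positive result follows from a quadratic variation criterion, which also covers periodic parameters. For the admissible classes of symmetric generalized hybrid mappings other than the nonexpansive class there is no such threshold: the condition $\sum(1-\beta_k)=\infty$ suffices.
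\end{abstract}

{\bf Keywords: }{\small equilibrium problem, symmetric generalized hybrid mapping, Ishikawa iteration, variable step size, weak convergence, counterexample.}

\section{Introduction}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathbb H$, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Given $f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem \cite{BO} asks for a point of
$$Sol(C,f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
A mapping $T:C\to C$ is $(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid \cite{HST,KT} if, for all $x,y\in C$,
\begin{multline*}
\alpha\|Tx-Ty\|^2+\beta\big(\|x-Ty\|^2+\|y-Tx\|^2\big)+\gamma\|x-y\|^2\\
+\delta\big(\|x-Tx\|^2+\|y-Ty\|^2\big)\le0 .
\end{multline*}
The quadruples $(1,0,-1,0)$, $(2,-1,0,0)$ and $(3,-1,-1,0)$ give the nonexpansive, nonspreading and hybrid mappings. We seek a point of $S=Sol(C,f)\cap Fix(T)$.

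For a nonexpansive mapping alone, the right condition on the weights is classical. Mann's iteration
\begin{equation}\label{mann}
z^{k+1}=a_kz^k+(1-a_k)Tz^k
\end{equation}
converges weakly to a fixed point, if there is one, as soon as $\sum a_k(1-a_k)=\infty$ \cite{Rei}. For linear $T$ the convergence is strong \cite{BBG}. Inexact and nonstationary versions keep this condition when the deviations from a fixed mapping are summable \cite{Com,Ouy}. Step sizes of bounded variation are treated, for resolvent splitting methods, in \cite{ABDT}.

The standard hypotheses are much stronger when an equilibrium step is inserted. Tada and Takahashi \cite{TT} keep the Mann weights in a compact subset of $(0,1)$; see \cite{AM} for a related Ishikawa scheme. Dinh, Hai and Kim \cite{DHK} studied
\begin{equation}\label{scheme}
\begin{cases}
v^k=\alpha_kx^k+(1-\alpha_k)Tx^k,\\
x^{k+1}=\beta_kv^k+(1-\beta_k)Tu^k,
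\end{cases}
\end{equation}
where $u^k$ is obtained from $x^k$ by a proximal or extragradient step of size $\rho_k$. Their weak convergence theorems assume $\alpha_k\to1$ and $0<\inf\beta_k\le\sup\beta_k<1$.

Scheme \eqref{scheme} has separate weights for averaging and for the equilibrium step, so one can ask how little averaging a given amount of equilibrium correction requires. We show that the relevant quantity is the quadratic variation of $\sqrt{(1-\beta_k)\rho_k}$. The following results concern monotone $f$, step sizes in a compact subset of $(0,\infty)$, and weights with $\sup\alpha_k\beta_k<1$ and $\sum(1-\beta_k)=\infty$.
\begin{itemize}
\item[*] For nonexpansive $T$, weak convergence holds if $\sum\alpha_k\beta_k$ diverges and dominates this quadratic variation on all intervals of indices (Theorem~\ref{T1}). For $\beta_k$ in the range of \cite{DHK}, the condition $\sum\alpha_k=\infty$ therefore suffices if the increments of $(1-\beta_k)\rho_k$ are square summable. It also suffices if this product is periodic.
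\item[*] For all the other classes of mappings admitted in \cite{DHK}, no averaging is needed: even $\alpha_k\equiv0$ is allowed (Theorem~\ref{T2}).
\item[*] Let $1-\beta_k$ be proportional to $(k+1)^{-p}$, and let the increments of $\rho_k$ be $O(k^{-r})$, with $p+2r<1$. The criterion is met when $\alpha_k$ is at least of order $k^{-p-2r}$. Our main result, Theorem~\ref{T3}, gives a counterexample for every sequence $\alpha_k=o(k^{-p-2r})$. When $p>0$, all its data are linear.
\end{itemize}
We do not treat the linesearch algorithm of \cite{DHK}.

Section 2 lists the assumptions and proves two lemmas on hybrid mappings. Section 3 contains the convergence theorems and the statement of the lower bound. The counterexamples are constructed in Section 4.

\section{Preliminaries}

The letter $K$ denotes positive constants that do not depend on the iteration index and may change from line to line. The following facts can be found in \cite{BC}.

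\begin{lemma}\label{Lknown}
\begin{itemize}
\item[(a)] If $x^k\rightharpoonup w$, then $\|x^k-z\|^2-\|x^k-w\|^2\to\|w-z\|^2$ for every $z$.
\item[(b)] Let $S$ be nonempty, closed and convex. If $\|x^k-z\|$ is nonincreasing for each $z\in S$ and all weak cluster points of $\{x^k\}$ lie in $S$, then $x^k\rightharpoonup\lim_kP_S(x^k)$.
\item[(c)] (Kirszbraun--Valentine) A nonexpansive mapping from a subset of $\mathbb H$ to $\mathbb H$ has a nonexpansive extension to $\mathbb H$.
\end{itemize}
\end{lemma}

\noindent{\bf Assumptions.} We keep the labels of \cite{DHK}.
\begin{itemize}
\item[$(A_1)$] $f(x,y)+f(y,x)\le0$ on $C\times C$.
\item[$(A_2)$] Each $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$.
\item[$(A_3)$] $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for $x,y,z\in C$.
\item[$(A_4)$] $f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2$ for $x,y,z\in C$, where $L_1,L_2>0$.
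\item[$(A_5)$] $T:C\to C$ is $(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid with $\alpha+2\beta+\gamma\ge0$, $\alpha+\beta>0$, $\delta\ge0$, and $Fix(T)\ne\emptyset$.
\end{itemize}
Under $(A_1)$--$(A_3)$ the set $Sol(C,f)$ is closed and convex \cite{BO,CH}. Under $(A_5)$ the same is true of $Fix(T)$, and $I-T$ is demiclosed at $0$: if $x^k\rightharpoonup w$ and $x^k-Tx^k\to0$, then $Tw=w$ \cite{HST,KT}.

Write $R=I-T$. We shall use the identity
\begin{equation}\label{ident}
2\langle Rx,Ry\rangle=\|x-Ty\|^2+\|y-Tx\|^2-\|x-y\|^2-\|Tx-Ty\|^2 .
\end{equation}

\begin{lemma}\label{Lnormal}
Under $(A_5)$ there are $\lambda\in\mathbb R$ and $\nu\ge0$ such that, for $x,y\in C$ and $z\in Fix(T)$,
\begin{itemize}
\item[(a)] $\|Tx-Ty\|^2\le\|x-y\|^2+2\lambda\langle Rx,Ry\rangle$;
\item[(b)] $\|Tx-z\|^2\le\|x-z\|^2-\nu\|Rx\|^2$;
\item[(c)] $\|Ry\|\le4\|x-y\|+2(1+|\lambda|)\|Rx\|$.
\end{itemize}
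One can take $(\lambda,\nu)\ne(0,0)$ unless $(\alpha,\beta,\gamma,\delta)$ is a positive multiple of $(1,0,-1,0)$.
\end{lemma}
{\bf Proof.} Normalize $\alpha+\beta=1$, and put $\sigma=\alpha+2\beta+\gamma$ and $\lambda=-\beta-\delta$. By \eqref{ident}, the defining inequality reads
$$\|Tx-Ty\|^2\le(1-\sigma)\|x-y\|^2-\delta\|Rx-Ry\|^2+2\lambda\langle Rx,Ry\rangle .$$
This gives (a). Taking $y=z$, we get first $\|Rx\|\le2\|x-z\|$ and then (b) with $\nu=\delta+\sigma/4$. From (a),
\begin{align*}
\|Ry\|&\le2\|x-y\|+\|Rx\|+\sqrt{2|\lambda|\|Rx\|\|Ry\|}\\
&\le2\|x-y\|+(1+|\lambda|)\|Rx\|+\tfrac12\|Ry\|,
\end{align*}
which is (c). Finally, $\lambda=\nu=0$ forces $\beta=\delta=0$ and $\gamma=-\alpha$. \hfill$\Box$

\medskip
The next lemma concerns a discrete telegraph inequality. Its proof applies the reflection principle to the fundamental solution; see \cite{BG} for the corresponding equation.

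\begin{lemma}\label{Ltel}
Let $0<\vartheta<1$. Let $D(i,j)\ge0$, $i,j\ge0$, be bounded, with $D(i,i)=0$ and
\begin{equation}\label{tel}
D(i,j)\le\vartheta D(i+1,j)+\vartheta D(i,j+1)+(1-2\vartheta)D(i+1,j+1).
\end{equation}
Then $D(0,1)=0$.
\end{lemma}
{\bf Proof.} Put $\pi_i(m)=\binom im(1-\vartheta)^m\vartheta^{i-m}$ for $0\le m\le i$, and $\pi_i(m)=0$ for all other integers $i,m$. Let $G(i,j)=\sum_m\pi_i(m)\pi_j(m)$. Pascal's rule gives
\begin{equation}\label{green}
G(i,j)-\vartheta G(i-1,j)-\vartheta G(i,j-1)-(1-2\vartheta)G(i-1,j-1)=\mathbf 1_{i=j=0}.
\end{equation}
Set $W(i,j)=G(i,j-1)-G(i-1,j)$. Then $W(i,i)=W(-1,j)=0$ and $W(0,j)\ge0$. For $1\le i<j$,
\begin{align*}
W(i,j)&=(1-\vartheta)\sum_m\big[\pi_{i-1}(m-1)\pi_{j-1}(m)-\pi_{i-1}(m)\pi_{j-1}(m-1)\big]\\
&=\frac{(1-\vartheta)^2}{\vartheta}\sum_{m\ge1}\frac{j-i}{m}\,\pi_{i-1}(m-1)\pi_{j-1}(m-1)\ \ge0 .
\end{align*}
The sum $W_n$ of $W(i,j)$ over $0\le i<j$, $i+j=n$, telescopes to $G(l,n-1-l)$, where $l=\lfloor(n-1)/2\rfloor$. Hence $W_n\le\max_m\pi_l(m)\to0$.

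Multiply \eqref{tel} by $W(i,j)$ and sum over $0\le i<j$, $i+j\le n$. By \eqref{green}, all terms with indices in this range cancel, except $D(0,1)$. Thus $D(0,1)\le3(W_{n-1}+W_n)\sup D\to0$. \hfill$\Box$

\section{Main Results}

We consider the first two algorithms of \cite{DHK} with general weights.

\medskip
\noindent{\bf Algorithm 1.} Choose $x^0\in C$, $\alpha_k,\beta_k\in[0,1]$ and $\rho_k\in[\underline\rho,\bar\rho]\subset(0,\infty)$. At iteration $k$, find $u^k\in C$ with
$$\rho_kf(u^k,y)+\langle y-u^k,u^k-x^k\rangle\ge0\quad\forall y\in C,$$
and define $x^{k+1}$ by \eqref{scheme}.

\medskip
\noindent{\bf Algorithm 2.} Choose the parameters as above, with $\bar\rho<\min\{\frac1{2L_1},\frac1{2L_2}\}$. At iteration $k$, compute
\begin{align*}
y^k&=\arg\min\{\rho_kf(x^k,y)+\tfrac12\|y-x^k\|^2:y\in C\},\\
u^k&=\arg\min\{\rho_kf(y^k,y)+\tfrac12\|y-x^k\|^2:y\in C\},
\end{align*}
and define $x^{k+1}$ by \eqref{scheme}.

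\medskip
Put $a_k=\alpha_k\beta_k$, $b_k=(1-\alpha_k)\beta_k$, $c_k=1-\beta_k$ and $h_k=c_k\rho_k$, so that
$$x^{k+1}=a_kx^k+b_kTx^k+c_kTu^k .$$
The \emph{standing hypotheses} are $(A_1)$--$(A_3)$, $(A_5)$, $S\ne\emptyset$, $(A_4)$ in the case of Algorithm 2, and
$$\sup_ka_k<1,\qquad\sum_kc_k=\infty .$$
For Algorithm 1 we set $y^k=u^k$. For both algorithms we write
$$d_k=\|x^k-y^k\|+\|y^k-u^k\|,\qquad e_k=c_kd_k^2,\qquad g_k=\|x^k-Tx^k\| .$$

\begin{lemma}\label{Lbasic}
Under the standing hypotheses the following hold.
\begin{itemize}
\item[(a)] There is $\kappa>0$ such that $\|u^k-z\|^2\le\|x^k-z\|^2-\kappa d_k^2$ for $z\in Sol(C,f)$.
\item[(b)] $\langle x^k-u^k,y-x^k\rangle\le\rho_kf(y^k,y)+d_k^2$ for $y\in C$.
\item[(c)] If $x^{k_i}\rightharpoonup w$ and $d_{k_i}\to0$, then $w\in Sol(C,f)$.
\item[(d)] For $z\in S$ the sequence $\|x^k-z\|$ is nonincreasing, and
$$\sum_k\Big(e_k+(a_k+\nu)g_k^2+a_kc_k\|x^k-Tu^k\|^2+b_kc_k\|Tx^k-Tu^k\|^2\Big)<\infty .$$
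\end{itemize}
\end{lemma}
{\bf Proof.} (a) This follows from firm nonexpansiveness of the resolvent \cite{CH} for Algorithm 1, and from \cite[Lemma 3.1]{DHK} for Algorithm 2.

(b) For Algorithm 1 this is immediate. For Algorithm 2, optimality of $y^k$ and $(A_4)$ give
$$\rho_kf(y^k,u^k)\ge\langle x^k-y^k,u^k-y^k\rangle-\tfrac12\|x^k-y^k\|^2-\tfrac12\|y^k-u^k\|^2\ge-d_k^2 .$$
Optimality of $u^k$ gives $\langle x^k-u^k,y-u^k\rangle\le\rho_k[f(y^k,y)-f(y^k,u^k)]$, and (b) follows.

(c) By (b) and $(A_1)$, $\limsup_if(y,y^{k_i})\le0$. Hence $f(y,w)\le0$ for all $y\in C$, by $(A_2)$. For $y_t=ty+(1-t)w$, convexity then gives $0=f(y_t,y_t)\le tf(y_t,y)$. So $f(w,y)\ge0$ by $(A_3)$.

(d) Expand the square of the convex combination and use (a) and Lemma~\ref{Lnormal}(b). This shows that $\|x^k-z\|^2-\|x^{k+1}-z\|^2$ is at least
$$\kappa e_k+(a_k+\nu)b_kg_k^2+\nu c_k\|Ru^k\|^2+a_kc_k\|x^k-Tu^k\|^2+b_kc_k\|Tx^k-Tu^k\|^2 .$$
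By Lemma~\ref{Lnormal}(c), $g_k\le K(d_k+\min\{\|Ru^k\|,\|x^k-Tu^k\|\})$. So $(a_k+\nu)c_kg_k^2$ is summable too. It remains to note that $\inf(b_k+c_k)>0$. \hfill$\Box$

\medskip
The usual route to weak convergence is to prove $g_k\to0$. The second case of the next lemma avoids this step.

\begin{lemma}\label{Lrec}
Assume the standing hypotheses and one of the following:
\begin{itemize}
\item[(i)] $g_k\to0$;
\item[(ii)] $T$ is nonexpansive, $\sum a_k=\infty$, and $x^{k+q}-x^k\to0$ for some $q\ge1$; if $q>1$, also $c_{k+1}\le Kc_k$.
\end{itemize}
Then $x^k\rightharpoonup\lim_kP_S(x^k)$.
\end{lemma}
{\bf Proof.} In case (i) put $q=1$. Let $x^{k_i}\rightharpoonup w$. By Lemma~\ref{Lknown}(b) it suffices to show $w\in S$. We pass to subsequences freely, so that all limits written below exist.

\emph{Step 1.} We show that $x^{k_i+j}\rightharpoonup T^jw$ for $0\le j<q$, and that the compact set $D=\mathrm{conv}\{w,Tw,\dots,T^{q-1}w\}$ is invariant under $T$. In case (i) this is demiclosedness.

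In case (ii), $\|x^{k+1}-Tx^k\|\le a_kg_k+c_kd_k\to0$. Hence $T^qx^k-x^k\to0$, and $T^qw=w$ by demiclosedness of $I-T^q$. On the convex set $Fix(T^q)$ the mapping $T$ is isometric, hence affine, so $T(D)\subset D$. If $x^{k_i+j}\rightharpoonup w_j$, then Lemma~\ref{Lknown}(a) gives
\begin{align*}
\lim\|x^{k_i+j}-T^jw\|&\le\lim\|x^{k_i}-w\|\\
&\le\lim\|x^{k_i}-T^{q-j}w_j\|\le\lim\|x^{k_i+j}-w_j\| .
\end{align*}
The same lemma now yields $w_j=T^jw$.

Let $z_i^k\in D$, $k\ge k_i$, follow \eqref{mann} from $z_i^{k_i}=w$. In both cases $\|Ty-Tz\|\le\|y-z\|$ for $y\in C$ and $z\in D$. Therefore
\begin{equation}\label{shadow}
\|x^{k+1}-z_i^{k+1}\|\le\|x^k-z_i^k\|+c_kd_k .
\end{equation}
By Lemma~\ref{Lbasic}(a), the last term can be omitted if $D\subset Sol(C,f)$.

\emph{Step 2.} Suppose that $d_{k_i+j}\to0$ for $0\le j<q$. Then $D\subset Sol(C,f)$ by Step 1 and Lemma~\ref{Lbasic}(c). As $k\to\infty$, $z_i^k$ converges strongly to some $\bar z_i\in S$. This is trivial in case (i), and follows from \cite{Rei} and compactness in case (ii). By Lemma~\ref{Lknown}(a) and \eqref{shadow},
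$$\lim_l\|x^{k_l}-w\|^2+\|w-\bar z_i\|^2=\lim_k\|x^k-\bar z_i\|^2\le\|x^{k_i}-w\|^2 .$$
Thus $\bar z_i\to w$, and $w\in S$.

\emph{Step 3.} In general, choose an interval $I_i$ starting at $k_i$ with $q\le\sum_{I_i}c_k\le q+1$. The Cauchy--Schwarz inequality gives $\sum_{I_i}c_kd_k\to0$. Moreover,
$$\sum_{k\in I_i}c_{k+q-1}\ge1,\qquad\sum_{k\in I_i}c_{k+q-1}\sum_{j=0}^{q-1}d_{k+j}^2\le K\sum_{k\ge k_i}e_k\to0 .$$
So there are $n_i\in I_i$ with $d_{n_i+j}\to0$ for $0\le j<q$. By Step 2 we may assume $x^{n_i}\rightharpoonup x^*\in S$. We may also assume $z_i^{n_i}\to z\in D$. Then \eqref{shadow} gives
$$\lim\|x^{k_i}-x^*\|=\lim\|x^{n_i}-x^*\|\le\lim\|x^{n_i}-z\|\le\lim\|x^{k_i}-w\| .$$
By Lemma~\ref{Lknown}(a), $w=x^*\in S$. \hfill$\Box$

\begin{theorem}\label{T1}
Assume the standing hypotheses. Let $T$ be nonexpansive and $\sum a_k=\infty$. Suppose that, for some $q\ge1$,
\begin{equation}\label{V}
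\sum_{k=m}^n\big(\sqrt{h_{k+q}}-\sqrt{h_k}\big)^2\le K\Big(1+\sum_{k=m}^na_k\Big)\qquad\text{for all }m\le n .
\end{equation}
If $q>1$, suppose also that $c_{k+1}\le Kc_k$. Then the sequence $\{x^k\}$ of Algorithm 1 or 2 converges weakly to $\lim_kP_S(x^k)\in S$.
\end{theorem}
{\bf Proof.} Put $D(k,l)=\|x^k-x^l\|^2$ and $F(k,l)=\rho_k^{-1}\langle x^k-u^k,x^l-x^k\rangle$. Then $|F(k,l)|\le Kd_k$. Lemma~\ref{Lbasic}(b) with $y=y^l$, together with $(A_1)$, gives
$$F(k,l)+F(l,k)\le K(d_k^2+d_l^2).$$
If $h_k\ge h_l$, it follows that
\begin{align}
h_kF(k,l)+h_lF(l,k)&\le K(h_k-h_l)d_k+Kh_l(d_k^2+d_l^2)\notag\\
&\le K\big|\sqrt{h_k}-\sqrt{h_l}\big|\sqrt{e_k+e_l}+K(e_k+e_l).\label{cross}
\end{align}
By symmetry, the last bound holds for all $k,l$.

Let $\xi_k$ be independent random points, equal to $u^k$ with probability $c_k$ and to $x^k$ otherwise. Then $x^{k+1}=a_kRx^k+\mathbb E\,T\xi_k$. For $k\ne l$,
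\begin{align*}
\|\mathbb E\,T\xi_k-\mathbb E\,T\xi_l\|^2&\le\mathbb E\|\xi_k-\xi_l\|^2\\
&\le D(k,l)+2h_kF(k,l)+2h_lF(l,k)+2(e_k+e_l).
\end{align*}
With \eqref{cross}, we obtain
\begin{multline}\label{pair}
D(k+1,l+1)\le D(k,l)+K(e_k+e_l+a_kg_k+a_lg_l)\\
+K\big|\sqrt{h_k}-\sqrt{h_l}\big|\sqrt{e_k+e_l}.
\end{multline}

Fix $\eta>0$. Since $\sum a_k=\infty$ and $\sum a_kg_k^2<\infty$, we have $g_k\le\eta$ infinitely often. For large $n$, let $m\le n$ be the last index with $g_m\le\eta$. As $n\to\infty$ we have $m\to\infty$ and
$$\sum_{m<k\le n}a_k\le\eta^{-2}\sum_{k>m}a_kg_k^2\to0 .$$
Since $a_kg_k\to0$, this gives $\sum_{k=m}^{n+q}a_kg_k\to0$. It also shows that the left side of \eqref{V} stays bounded. Sum \eqref{pair} with $l=k+q$ over $m\le k<n$ and apply the Cauchy--Schwarz inequality. The result is
$$D(n,n+q)\le D(m,m+q)+o(1).$$
Because $x^{k+1}-Tx^k\to0$, we have $D(m,m+q)\le q^2\eta^2+o(1)$. As $\eta$ is arbitrary, $x^{n+q}-x^n\to0$, and Lemma~\ref{Lrec}(ii) applies. \hfill$\Box$

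\begin{theorem}\label{T2}
Assume the standing hypotheses, and let $(\alpha,\beta,\gamma,\delta)$ not be a positive multiple of $(1,0,-1,0)$. Then, for Algorithms 1 and 2, $x^k-Tx^k\to0$ and $x^k\rightharpoonup\lim_kP_S(x^k)\in S$.
\end{theorem}
{\bf Proof.} By Lemma~\ref{Lrec}(i) it suffices to prove $g_k\to0$. If $\nu>0$, this is contained in Lemma~\ref{Lbasic}(d). If $\lambda<0$, Lemma~\ref{Lnormal}(a) with $x=y$ gives $T=I$. So let $\lambda>0$.

Put $\xi^k=x^k$ if $b_k\ge c_k$, and $\xi^k=u^k$ otherwise. Since $\inf\max\{b_k,c_k\}>0$, Lemma~\ref{Lbasic}(d) gives $\xi^k-x^k\to0$ and
$$\|x^{k+1}-T\xi^k\|\le a_k\|x^k-T\xi^k\|+\min\{b_k,c_k\}\|Tx^k-Tu^k\|\to0 .$$
Hence $T\xi^k-\xi^{k+1}\to0$.

Every sequence of indices $k\to\infty$ has a subsequence along which all the limits $D(i,j)=\lim\|\xi^{k-i}-\xi^{k-j}\|^2$ exist. By Lemma~\ref{Lnormal}(a) and \eqref{ident}, they satisfy \eqref{tel} with $\vartheta=\lambda/(1+\lambda)$. Lemma~\ref{Ltel} gives $D(0,1)=0$. Therefore $\xi^{k+1}-\xi^k\to0$ and $R\xi^k\to0$. Lemma~\ref{Lnormal}(c) now yields $g_k\to0$. \hfill$\Box$

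\begin{corollary}\label{C1}
Under the standing hypotheses, Algorithms 1 and 2 converge weakly to a point of $S$ in each of the following cases.
\begin{itemize}
\item[(a)] $0<\inf\beta_k\le\sup\beta_k<1$, $\sum\alpha_k=\infty$, and $\sum(h_{k+q}-h_k)^2<\infty$ for some $q\ge1$.
\item[(b)] $1-\beta_k=c_0(k+1)^{-p}$ and $\rho_{k+1}-\rho_k=O(k^{-r})$, where $0<c_0<1$, $0\le p\le1$, $r\ge0$, and either $p+2r\le1$ and $\liminf k^{p+2r}\alpha_k>0$, or $p+2r>1$ and $\sum\alpha_k=\infty$.
\end{itemize}
\end{corollary}
{\bf Proof.} In both cases $a_k\ge\alpha_k\inf\beta_j$ and $\inf\beta_j>0$. In case (a) the left side of \eqref{V} is bounded. In case (b), $(\sqrt{h_{k+1}}-\sqrt{h_k})^2=O(k^{-p-2r}+k^{-2})$, so \eqref{V} holds with $q=1$. Apply Theorem~\ref{T1} or Theorem~\ref{T2}. \hfill$\Box$

\begin{remark}\rm
Neither divergence condition can be dropped. Take $C=\mathbb R$ and $x^0=1$. If $T=-I$, $f=0$, $a_k<1/2$ and $\sum a_k<\infty$, then $\{x^k\}$ oscillates. If $T=I$, $f(x,y)=x(y-x)$, $\rho_k=1/2$ and $\sum c_k<\infty$, then $\{x^k\}$ has a limit outside $S=\{0\}$. The second example belongs to every class with $\alpha+2\beta+\gamma=0$.
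\end{remark}

Our main result is that the order $k^{-p-2r}$ in Corollary~\ref{C1}(b) cannot be lowered by any factor tending to zero, however slowly.

\begin{theorem}\label{T3}
Let $p,r\ge0$, $p+2r<1$, $0<c_0<1$ and $0<\varepsilon_0\le1/2$. Put $\beta_k=1-c_0(k+1)^{-p}$ and $\varepsilon_k=\varepsilon_0(k+1)^{-r}$. Let $\{\alpha_k\}\subset[0,1]$ be any sequence with
$$k^{p+2r}\alpha_k\to0 .$$
Then there are a separable Hilbert space $C=\mathbb H$, a nonexpansive mapping $T$ with $T0=0$, a skew-adjoint operator $A$ with $\|A\|\le1/2$, a point $x^0$, and step sizes with $|\rho_k-1|\le\varepsilon_k$, such that for $f(x,y)=\langle Ax,y-x\rangle$ neither Algorithm 1 nor Algorithm 2 converges weakly. If $p>0$, then $T$ can be taken to be a surjective linear isometry with $Fix(T)=\{0\}$.
\end{theorem}

The proof occupies Section 4. These data satisfy all the standing hypotheses, with both constants in $(A_4)$ equal to $1/4$.

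\begin{remark}\rm
The exponent $2$ in Corollary~\ref{C1}(a) is optimal. Given $\sigma>2$, take $p=0$, $1/\sigma<r<1/2$ and $\alpha_k=1/(k+1)$. Theorem~\ref{T3} gives divergence with constant $\beta_k$ and $\sum|\rho_k-1|^\sigma<\infty$.
\end{remark}

\begin{remark}\label{Rlin}\rm
For $p=0$ and $\sum\alpha_k=\infty$ there is no counterexample with $T$ linear and nonexpansive on $C=\mathbb H$. Indeed, then $d_k\to0$ and $x^{k+1}-Tx^k\to0$. So the closed convex hull $D$ of all weak cluster points lies in $Sol(C,f)$ and is invariant under $T$. Iteration \eqref{mann} converges strongly by \cite{BBG}. Hence Step 2 in the proof of Lemma~\ref{Lrec}, with this $D$, shows that every weak cluster point belongs to $S$.
\end{remark}

\section{Counterexamples}

Both examples use a bump that $T$ translates along the real line. A wide bump is hardly affected by averaging. We first show that small changes of $\rho_k$ can compress it to width one, and widen it again, with arbitrarily small loss. The idea is that of bunching by velocity modulation in a klystron \cite{VV}. We then make the compressed bump visit one fixed direction infinitely often.

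We keep the hypotheses of Theorem~\ref{T3} and put
$$\omega_k=c_k\varepsilon_k^2,\qquad\tau_k=1-a_k,\qquad s_{k+1}=s_k+\tau_k,$$
where $s_0\ge1$ is at our disposal. Thus $a_k=o(\omega_k)$ and $\inf\tau_k>0$. The constants of $(A_4)$ and $(A_5)$ play no further role, and we reuse their letters.

For $A$, $f$ and $\rho_k$ as in the theorem, $u^k=G_kx^k$, where $G_k=(I+\rho_kA)^{-1}$ in Algorithm 1 and $G_k=I-\rho_kA+\rho_k^2A^2$ in Algorithm 2. In both cases
\begin{equation}\label{G}
\|G_k\|\le1,\qquad\|G_kz-z+\rho_kAz\|\le\rho_k^2\|A^2z\| .
\end{equation}
For Algorithm 2 the first bound follows from $\|G_kz\|^2=\|z\|^2-\rho_k^2\|Az\|^2+\rho_k^4\|A^2z\|^2$. The iteration maps $\Phi_k=a_kI+b_kT+c_kTG_k$ are therefore nonexpansive. For any sequence $\{X^k\}$ with $X^0=x^0$,
\begin{equation}\label{defect}
\sup_n\|x^n-X^n\|\le\sum_k\|X^{k+1}-\Phi_kX^k\| .
\end{equation}
We call the terms on the right the \emph{defects} of $\{X^k\}$.

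Fix an even smooth function $\psi\ge0$ of norm one in $L^2=L^2(\mathbb R)$, supported in $[-\frac14,\frac14]$, with $\psi'<0$ on $(0,\frac14)$. Put $\psi_L=L^{-1/2}\psi(\cdot/L)$, $U_sz=z(\cdot-s)$ and $U=U_1$. The \emph{cost} of a sequence of widths $L_k\ge1$ is
$$E(L)=\sum_k\Big(\frac{a_k}{L_k^2}+\frac{(L_{k+1}-L_k)^2}{\omega_kL_k}\Big).$$

\begin{lemma}\label{Lpump}
There are constants $\theta_0,K>0$, depending only on $\psi$, with the following property. Let $0<\theta\le\theta_0$ and $m\ge1$. Suppose that $L_k\ge1$ and
\begin{equation}\label{adm}
\begin{gathered}
L_k=L_0\quad(k\le2m),\qquad|L_{k+1}-L_k|\le\theta\omega_k\quad(k\ge0),\\
L_k\le\theta k\varepsilon_k,\quad a_k\le\theta\varepsilon_k\quad(k\ge m).
\end{gathered}
\end{equation}
Then, for $T=U$ on $L^2$, there are a skew-adjoint $A$ with $\|A\|\le1/2$, steps with $|\rho_k-1|\le\varepsilon_k$, an open set $J\subset(s_m,\infty)$ and functions $z_k$ such that:
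\begin{itemize}
\item[(a)] for both algorithms, the defects of $\{z_k\}$ sum to at most $KE(L)$;
\item[(b)] $A=\mathbf 1_JA\mathbf 1_J$, and off $J$ each $z_k$ agrees with a nonnegative function supported in $[s_k-L_k,s_k+L_k]$;
\item[(c)] if $k<m$, then $z_k=U_{s_k}\psi_{L_0}$ and $Az_k=0$;
\item[(d)] if $L_j=1$ for $|j-k|\le100$, then $z_k=U_{s_k}\psi$, $\rho_k=1$ and $\mathrm{dist}(s_k,J)>2$.
\end{itemize}
\end{lemma}
{\bf Proof.} Take $\theta_0$ so small that $\tau_k\ge0.9$ for $k\ge m$. Then
\begin{equation}\label{lip}
|L_k-L_l|\le2\theta|s_k-s_l|\quad\text{for all }k,l .
\end{equation}

\emph{Blocks.} Divide the indices into blocks $[k_j,k_{j+1})$, where $k_0=0$ and $k_{j+1}=k_j+2\lceil20L_{k_j}\rceil$. Fix a block, and write $\ell=L_{k_j}$ and $\ell'=L_{k_{j+1}}$. The block has at most $42\ell$ indices, and $|L_k-\ell|\le\ell/2$ for $k_j\le k\le k_{j+1}$. Let $k^*$ be its midpoint. Within the block put
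$$\varphi_k=U_{s_k}\psi_\ell\quad(k<k^*),\qquad\varphi_k=U_{s_k}\psi_{\ell'}\quad(k\ge k^*).$$
If $\ell'=\ell$, call the block inactive, and set $z_k=\varphi_k$, $\rho_k=1$ and $A_j=0$. All blocks with $k_j<m$ are inactive, since $42L_0\le m$.

Now let $\ell'\ne\ell$. Write $c,\varepsilon,\omega$ for the values of $c_k,\varepsilon_k,\omega_k$ at $k=k_j$, and put $\delta=\log(\ell'/\ell)$ and $\eta=(|\delta|/\omega)^{1/2}$. By \eqref{adm} and the Cauchy--Schwarz inequality,
\begin{equation}\label{delta}
\eta\le K\sqrt\theta\le\frac14,\qquad\frac{\delta^2}\omega\le K\sum_{k_j\le k<k_{j+1}}\frac{(L_{k+1}-L_k)^2}{\omega_kL_k}.
\end{equation}
Fix once and for all a smooth function $w$ supported in $(-2,2)$ with $w(\xi)=\xi$ on $[-1,1]$, and regard it as a multiplication operator. Let $D_\eta=(U_{-\eta}-U_\eta)/(2\eta)$, and let $V$ be the unitary operator $Vz=\ell^{-1/2}z((\cdot-s_{k^*})/\ell)$. Define bounded skew-adjoint operators
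$$\Lambda=-\frac\delta\varepsilon\,V(wD_\eta+D_\eta w)V^{-1},\qquad A_j=\frac1c\big(\Lambda-U^{-1}\Lambda U\big).$$
Put $\sigma_k=1+\varepsilon/2$ for $k<k^*$ and $\sigma_k=1$ for $k\ge k^*$, and set
$$\rho_k=\sigma_k\tau_kc/c_k,\qquad z_k=(I+\sigma_k\Lambda)\varphi_k .$$
By \eqref{adm}, the numbers $\tau_k$, $c/c_k$ and $\varepsilon/\varepsilon_k$ are $1+O(\theta\varepsilon)$ on the block. Hence $|\rho_k-1|\le\varepsilon_k$.

\emph{Supports.} The operators $\Lambda$ and $A_j$ act within the interval $J_j=(s_{k^*}-4\ell,s_{k^*}+4\ell)$. For $k\le k_j$ or $k\ge k_{j+1}$ we have $|s_k-s_{k^*}|\ge18\ell$, and \eqref{lip} shows that $[s_k-L_k,s_k+L_k]$ misses $J_j$. Thus the intervals $J_j$ are disjoint, $z_k=\varphi_k$ at the first index of each block, and $z_k$ vanishes on the intervals belonging to other blocks. Put $J=\bigcup J_j$ and $A=\sum A_j$. Then (b) and (c) hold. In (d), the block containing $k$ has at most $80$ indices, so it is inactive with $\ell=1$, and (d) follows.

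\emph{Norms.} Let $\|z\|_n=\|V^{-1}z\|_{H^n}$, where $H^n$ is the Sobolev space. The operator $cA_j$ has the same form as $\Lambda$, with $w$ replaced by $w-w(\cdot+1/\ell)$. This function and its derivatives are $O(1/\ell)$. Hence $\|A_j\|\le K|\delta|/(c\varepsilon\eta)\le K\eta\le1/2$. Also, for $0\le n\le2$,
\begin{equation}\label{sob}
\|\Lambda z\|_n\le K\frac{|\delta|}\varepsilon\|z\|_{n+1},\qquad\|A_jz\|_n\le K\frac{|\delta|}{c\varepsilon\ell}\|z\|_{n+1}.
\end{equation}
Note that $|\delta|/\varepsilon\le1$ and $\|\varphi_k\|_3\le K$.

\emph{Defects.} Put $M_k=a_kI+\tau_kU$. The choice of $A_j$ and $\rho_k$ gives the exact identity
$$(M_k-c_k\rho_kUA_j)z_k=(I+\sigma_k\Lambda)M_k\varphi_k-\sigma_k^2\tau_kc\,UA_j\Lambda\varphi_k .$$
The error bound for linear interpolation gives $\|(M_k-U_{\tau_k})\varphi_k\|_1\le Ka_k/\ell^2$. With \eqref{G} and \eqref{sob}, we obtain
\begin{equation}\label{step}
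\|\Phi_kz_k-(I+\sigma_k\Lambda)U_{\tau_k}\varphi_k\|\le K\Big(\frac{a_k}{\ell^2}+\frac{\delta^2}{\varepsilon^2\ell}+\frac{\delta^2}{c\varepsilon^2\ell^2}\Big).
\end{equation}
The vector $(I+\sigma_k\Lambda)U_{\tau_k}\varphi_k$ equals $z_{k+1}$, except when $k+1=k^*$. At that step their difference is
\begin{equation}\label{switch}
\Big[\frac\varepsilon2\Lambda V\psi-V(\psi_{e^\delta}-\psi)\Big]-\Lambda V(\psi_{e^\delta}-\psi).
\end{equation}
Taylor's formula gives, in $L^2$,
$$\psi_{e^\delta}-\psi=-\delta\big(\xi\psi'+\tfrac12\psi\big)+O(\delta^2),\qquad\tfrac12(wD_\eta+D_\eta w)\psi=\xi\psi'+\tfrac12\psi+O(\eta^2).$$
So \eqref{switch} has norm at most $K(\delta^2+|\delta|\eta^2+\delta^2/\varepsilon)\le K\delta^2/\omega$.

The defects in the block therefore sum to at most $K(\delta^2/\omega+\sum a_k/\ell^2)$. In an inactive block only the interpolation errors occur. Now (a) follows from \eqref{delta}. \hfill$\Box$

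\begin{lemma}\label{Lprofile}
Fix $0<\theta\le\theta_0$. Let $N\to\infty$ through multiples of $4$, and let the integers $n=n(N)\le N/4$ satisfy $\sum_{|k-N|\le n}a_k\to0$. For large $N$ there are widths $L_k\ge1$ satisfying \eqref{adm} with $m=N/4$, such that $L_k=1$ for $|k-N|\le n$ and $E(L)\le K\theta$, with $K$ absolute. Moreover, $L_0\to\infty$ and $L_0=o(N)$.
\end{lemma}
{\bf Proof.} Let $B_k=\sum_{j<k}\omega_j$. Since $p+2r<1$, it has order $k\omega_k\to\infty$. Define
$$L_k=\Big(1+\theta\,\mathrm{dist}\big(B_{\max\{k,N/2\}},[B_{N-n},B_{N+n}]\big)\Big)^{2/3}.$$
Then $|L_{k+1}-L_k|\le\theta\omega_kL_k^{-1/2}$, and $L_0$ has order $(\theta B_N)^{2/3}$. For $k\ge N/4$ we have $L_k=O((k\omega_k)^{2/3})=o(k\varepsilon_k)$. This proves all the assertions except the bound on the cost.

Let $I$ be the set of indices $k\ge N/2$ outside $[N-n,N+n)$. Comparison with $\int_0^\infty(1+\theta s)^{-4/3}ds$ gives $\sum_I\omega_k/L_k^2\le K/\theta$. So the second terms of $E(L)$ sum to at most $K\theta$. The first terms sum to at most
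$$\frac{O(B_N)}{L_0^2}+\sum_{|k-N|\le n}a_k+\frac K\theta\sup_{k\ge N/2}\frac{a_k}{\omega_k},$$
which tends to zero. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{T3} for $p>0$.} Let $\mathbb H=L^2\oplus L^2$ and $T=U\oplus U$. Fix a small $\theta\le\theta_0$ and put $\theta_i=2^{-i}\theta$. We choose $N_1<N_2<\cdots$ successively, each sufficiently large, and put $n_i=\lceil1/(\theta_ic_{N_i})\rceil$. Since $0<p<1$ and $a_k=o(c_k)$, we can arrange that the intervals $|k-N_i|\le4n_i$ are disjoint and that, with $n_0=100$,
\begin{equation}\label{choice}
n_i>4n_{i-1},\qquad\frac{n_i}{N_i}+\sum_{|k-N_i|\le4n_i}a_k+n_{i-1}c_{N_i}\le\theta_i .
\end{equation}
Let $L^i$ be given by Lemma~\ref{Lprofile} for $(\theta_i,N_i,4n_i)$, with $L_0^i\ge i$. Then $L_k=\min_iL_k^i$ satisfies \eqref{adm} with $m=N_1/4$, and $E(L)\le2\sum_iE(L^i)\le K\theta$. Apply Lemma~\ref{Lpump} to $L$, and let its operator act on the first copy of $L^2$.

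We add operators that move the compressed bump to the second copy and back. Fix a smooth function $\Theta$ equal to $\pi/2$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Write $N=N_i$ and $n=n_i$. Represent $(y,\tilde y)\in\mathbb H$ by the vector function $\xi\mapsto(y(s_N+\xi),\tilde y(\xi))$. In this representation, let $A_i'$ be multiplication by
$$-\frac{\Theta'(\xi/n)}{nc_N}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
It is skew-adjoint, has norm at most $K\theta_i$, and acts only where $n<|\xi|<2n$. By Lemma~\ref{Lpump}(d) and \eqref{choice}, the operators $A_i'$ and the operator of Lemma~\ref{Lpump} act on mutually orthogonal subspaces. Let $A$ be their sum. Then $\|A\|\le1/2$ for small $\theta$.

Put $X^k=(z_k,0)$, except for $|k-N_i|\le3n_i$, where
$$X^k=\big(\cos\Theta_k\cdot U_{s_k}\psi,\ \sin\Theta_k\cdot U_{s_k-s_N}\psi\big),\qquad\Theta_k=\Theta\big((s_k-s_N)/n\big).$$
The two definitions agree at $k=N\pm3n$. Outside these intervals no $A_i'$ acts on $X^k$, by Lemma~\ref{Lpump}(b) and \eqref{lip}. So the defects there sum to at most $K\theta$.

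Let $N-3n\le k<N+3n$. Then $\rho_k=1$, and the operators $A_j'$ with $j>i$ do not act on $X^k$. If $|s_k-s_N|>2n_{i-1}+1$, those with $j<i$ do not act either. In that case $X^k-c_kAX^k$ is $X^k$ rotated through the angle $\Theta_{k+1}-\Theta_k$, up to an error $O(n^{-2}+N^{-1}+a_k)$. By \eqref{G}, the defect is at most
$$K\Big(a_k+\frac1N+\frac1{n^2c_N}\Big).$$
There are at most $Kn_{i-1}$ other indices in the interval. At those, $\Theta_k=\Theta_{k+1}=\pi/2$, and the defect is at most $K(a_k+c_N)$. By \eqref{choice}, the defects in the $i$th interval sum to at most $K\theta_i$.

For small $\theta$, \eqref{defect} gives $\|x^k-X^k\|\le1/4$ for all $k$. But $X^{N_i}=(0,\psi)$, while $X^{N_i+3n_i}$ is orthogonal to $(0,\psi)$. Hence $\{x^k\}$ does not converge weakly. \hfill$\Box$

\medskip
For $p=0$ a different construction is needed, by Remark~\ref{Rlin}. As in the example of Genel and Lindenstrauss \cite{GL}, we prescribe $T$ on a small set and extend it. We also use the Gaussian curve of Bauschke and Tung \cite{BT}. In those two papers the iterates converge weakly, though not strongly.

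\medskip
\noindent{\bf Proof of Theorem~\ref{T3} for $p=0$.} Let $\mathbb H=H_0\oplus H_1\oplus\bigoplus_{i\ge1}E_i$, where every summand is a copy of $L^2$.

\emph{Step 1: the operator $A$.} For large $s_0$, small $\theta_i$ and rapidly increasing $N_i$, apply Lemmas~\ref{Lprofile} and \ref{Lpump} in $E_i$ with $(\theta,N,n)=(\theta_i,N_i,200)$. Denote the resulting operator, set, functions and initial width by $A^i$, $J^i$, $z_k^i$ and $\ell_i$. Use the resulting steps $\rho_k$ for $N_{i-1}<k\le N_i$, where $N_0=-1$. Let $A=A^i$ on $E_i$ and $A=0$ on $H_0\oplus H_1$.

Put $t_0=s_0/4$ and, for $i\ge1$, $t_i=s_{N_i}$. Let $o_i=z^i_{N_i}=U_{t_i}\psi\in E_i$ be the compressed bump. By taking $N_{i+1}$ large, we arrange that
\begin{equation}\label{sep}
t_{i+1}\ge100t_i,\qquad\ell_{i+1}\ge t_i,\qquad5t_i+\ell_{i+1}<s_{N_{i+1}/4}.
\end{equation}

\emph{Step 2: the mapping $T$.} In $H_0$, translates of a Gaussian give a curve $\Psi$ with bounded derivatives and $\langle\Psi(\zeta),\Psi(\tilde\zeta)\rangle=e^{-(\zeta-\tilde\zeta)^2/2}$. In $H_1$, put $P(\zeta)=U_\zeta\psi_4$ and $Q(\zeta)=U_\zeta\psi_{2/5}$. These bumps have support radii $1$ and $0.1$. The inner product of any two of them is a nonnegative, nonincreasing function of the distance between their centres. For a pair $P,Q$, this function has strictly negative derivative on $[0.2,0.9]$.

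Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Let $\mu,\eta>0$ be small constants, chosen in Step 3. For $i\ge1$ and $t_i+1\le s\le5t_i$, define
\begin{align*}
Y_i(s)&=P(\log s)+\mu\chi(s/t_i)\,Q(\log(s-t_i))+\mu\big(1-\chi(s/t_i)\big)U_s\psi_{\ell_{i+1}},\\
X_i(s)&=\big(1-\eta^2\|Y_i(s)\|^2\big)^{1/2}\Psi(\log s)+\eta Y_i(s),
\end{align*}
where the last term of $Y_i$ lies in $E_{i+1}$. Along this curve a pulse starts at $Q(0)$, approaches $P$, and is exchanged for a new wide bump. With $\kappa_0=(1-\eta^2(1+\mu^2))^{1/2}$, put also
$$Z(s,z)=\kappa_0\Psi(\log s)+\eta P(\log s)+\eta\mu z .$$
We prescribe $T0=0$ and:
\begin{itemize}
\item[(T1)] $TX_i(s)=X_i(s+1)$ for $i\ge1$ and $t_i+1\le s\le4t_i$;
\item[(T2)] $TZ(s,z)=Z(s+1,Uz)$ for $i\ge0$, $4t_i\le s\le t_{i+1}$, and all $z\in E_{i+1}$ that are orthogonal to $o_{i+1}$ and nonnegative on $(-\infty,3t_i+\ell_{i+1}]$;
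\item[(T3)] $TZ(t_i,o_i)=X_i(t_i+1)=Z(t_i+1,0)+\eta\mu Q(0)$ for $i\ge1$.
\end{itemize}
Each rule preserves norms. We shall show that these rules do not decrease inner products. Then $T$ is well defined and nonexpansive on these points, and Lemma~\ref{Lknown}(c) extends it to $\mathbb H$.

\emph{Step 3: inner products.} Move a point of type (T1) or (T2) to its image along $X_i(s+\sigma)$ or $Z(s+\sigma,U_\sigma z)$, $0\le\sigma\le1$. Consider two moving points, with current times $s$ and $\tilde s$. Write them as $\kappa\Psi(\log s)+\eta Y$ and $\tilde\kappa\Psi(\log\tilde s)+\eta\tilde Y$. Put $\Delta=|\log(s/\tilde s)|$ and $\underline s=\min\{s,\tilde s\}$. The derivative of their inner product is $\Gamma=\Gamma_0+\eta^2\Gamma_1$, where $\Gamma_1=\frac d{d\sigma}\langle Y,\tilde Y\rangle$ and
\begin{equation}\label{G0}
\Gamma_0=e^{-\Delta^2/2}\Big(\kappa\tilde\kappa\,\frac{\Delta(1-e^{-\Delta})}{\underline s}+\frac d{d\sigma}(\kappa\tilde\kappa)\Big).
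\end{equation}
All constants in this step are independent of the choices made in Step 1.

Call a point \emph{critical} if it is $X_i(s)$ with $4t_i/3\le s\le3t_i$. At other points $\kappa=\kappa_0$ and $\chi$ is locally constant; here we use that the two bumps in $H_1$ are disjoint for $s\le4t_i/3$. At critical points $|d\kappa/d\sigma|\le K\eta^2/s$.

There are three kinds of contribution to $\Gamma_1$.
\begin{itemize}
\item[*] The centre $\zeta$ of each bump in $H_1$ moves with velocity $e^{-\zeta}$. Distances between centres do not increase, so each pair of bumps contributes a nonnegative amount.
\item[*] Translation in the spaces $E_i$ contributes zero. The growth of $1-\chi$ contributes a nonnegative amount, by the sign condition in (T2).
\item[*] The decrease of $\chi$ contributes
\begin{equation}\label{neg}
\frac\mu{t_i}\chi'(s/t_i)\big\langle Q(\log(s-t_i)),\tilde Y\big\rangle\qquad(2t_i\le s\le3t_i),
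\end{equation}
and the same expression with the two points exchanged.
\end{itemize}
Only the last kind can be negative. Thus $\Gamma_1\ge-K/\underline s$, and $\Gamma\ge0$ if neither point is critical. Suppose that the first point is critical.

\emph{Case 1: $\Delta\ge4$.} By \eqref{G0}, $\Gamma_0\ge0$ for small $\eta$. In \eqref{neg} put $\zeta=\log s$ and $\xi=\log(s-t_i)$, so that $\zeta-\xi\in[0.4,0.7]$. Then $Q(\xi)\perp P(\log\tilde s)$. Hence \eqref{neg} vanishes unless $\tilde Y$ contains a pulse $\mu\tilde\chi Q(\tilde\xi)$ with $|\tilde\xi-\xi|\le0.2$. In that event \eqref{neg} is at least $-K\mu^2\tilde\chi/s$. But then $\zeta-\tilde\xi\in[0.2,0.9]$, so the pair $P(\zeta),Q(\tilde\xi)$ contributes at least $\mu\tilde\chi/(Ks)$. Fix $\mu$ so small that this outweighs \eqref{neg}. The exchanged term is outweighed by the exchanged pair. So $\Gamma_1\ge0$.

\emph{Case 2: $1/50\le\Delta\le4$.} Here \eqref{G0} gives $\Gamma\ge(K^{-1}-K\eta^2)/\underline s$, which is nonnegative for small $\eta$.

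\emph{Case 3: $\Delta\le1/50$.} Both points lie on the curve $F(\zeta)=X_i(e^\zeta)$, with $5t_i/4\le e^\zeta\le7t_i/2$. On this interval $F-\Psi=O(\eta)$ in the $C^2$ norm, because $\ell_{i+1}\ge t_i$. Since $\|F\|=1$, with $\zeta=\log s$ and $\tilde\zeta=\log\tilde s$ we have
$$\Gamma=-\big\langle F(\zeta)-F(\tilde\zeta),\ e^{-\zeta}F'(\zeta)-e^{-\tilde\zeta}F'(\tilde\zeta)\big\rangle .$$
With $\Psi$ in place of $F$, this expression equals $e^{-\Delta^2/2}\Delta(1-e^{-\Delta})/\underline s\ge\Delta^2/(2\underline s)$. The replacement changes it by at most $K\eta\Delta^2/\underline s$. So $\Gamma\ge0$ for small $\eta$.

It remains to consider $x=Z(t_i,o_i)$. Every point $\tilde x$ of type (T1) or (T2) is orthogonal to $o_i$, and $Z(t_i,0)$ is of type (T2). All components in $H_1$ are nonnegative functions. Therefore
$$\langle x,\tilde x\rangle=\langle Z(t_i,0),\tilde x\rangle\le\langle Z(t_i+1,0),T\tilde x\rangle\le\langle Tx,T\tilde x\rangle .$$
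For two distinct points of type (T3), delete both vectors $o_i$ and argue in the same way. This completes the construction of $T$.

\emph{Step 4: an approximate orbit.} Put
$$X^k=\begin{cases}X_i(\max\{s_k,t_i+1\}),&i\ge1,\ \ t_i<s_k<4t_i,\\ Z(s_k,z_k^{i+1}),&i\ge0,\ \ 4t_i\le s_k\le t_{i+1}.\end{cases}$$
By \eqref{sep} and Lemma~\ref{Lpump}(c), the two formulas agree for $3t_i\le s_k\le5t_i$, and $AX^k=0$ in the first range. Also $AX^{N_i}=0$, by Lemma~\ref{Lpump}(d). Since $\|X_i''(s)\|\le K(s-t_i)^{-2}$, linear interpolation shows that the defects with $t_i\le s_k<4t_i$ sum to at most $K\sup_{k\ge N_i}a_k$.

Now let $4t_i\le s_k<t_{i+1}$. We check that $z_k^{i+1}$ and $G_kz_k^{i+1}$ satisfy the conditions of (T2). They agree off $J^{i+1}$, so the sign condition follows from \eqref{sep} and Lemma~\ref{Lpump}(b). The set $J^{i+1}$ misses the support of $o_{i+1}$. Orthogonality to $o_{i+1}$ then follows from Lemma~\ref{Lpump}(d) if $k\ge N_{i+1}-100$, and from Lemma~\ref{Lpump}(b) and \eqref{lip} otherwise. So the defect at $k$ is at most $K/s_k^2$ plus $\eta\mu$ times the defect of $z_k^{i+1}$.

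All the defects together are therefore bounded by
$$K\Big(\sum_ks_k^{-2}+\sum_i\theta_i+\sum_i\sup_{k\ge N_i}a_k\Big).$$
Choose $s_0$ large, then the $\theta_i$ small, and then the $N_i$ large, so that this is at most $\eta\mu/4$. We have $\langle X^{N_i},Q(0)\rangle=0$ and $\langle X^{N_i+1},Q(0)\rangle=\eta\mu$. By \eqref{defect}, the sequence $\langle x^k,Q(0)\rangle$ does not converge. \hfill$\Box$

\section{Conclusions}

For monotone equilibrium problems, and under the standing hypotheses, the proximal and extragradient algorithms of \cite{DHK} need averaging only for the nonexpansive class. There it suffices that the averaging weights have divergent sum and dominate the quadratic variation of $\sqrt{(1-\beta_k)\rho_k}$. When $1-\beta_k$ is proportional to $(k+1)^{-p}$ and the increments of $\rho_k$ are $O(k^{-r})$, with $p+2r<1$, the resulting order $k^{-p-2r}$ for $\alpha_k$ is optimal. For $p>0$ it is optimal already for linear data. The step sizes in the counterexamples are part of the construction, and we do not claim that \eqref{V} is necessary for each individual sequence $\{\rho_k\}$.

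\end{document}
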